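# On the Growth of Trajectory Length in Random Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Raghu, Poole, Kleinberg, Ganguli and Sohl-Dickstein on the growth of *trajectory length* with depth in a random neural network. The proof covers both of their activation functions, is self-contained, and has explicit constants. It rests on three points:

1. *For ReLUs, the triangle inequality suffices.* Negating a layer exchanges its active and inactive neurons, so the nonlinearity keeps at least half of the expected length.
2. *For hard tanh, the active neurons are the smallest ones.* This controls the component of the velocity perpendicular to the position, and one use of Hölder's inequality then gives the growth rate.
3. *A single active neuron counts.* The argument therefore also covers weight scales much larger than the width, where the estimate in the original proof degenerates.

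## 1 Introduction

One way to measure the expressivity of a neural network is to feed it a curve and measure the length of the image. The main theorem of Raghu et al. (2017, Theorem 3) bounds the expectation of this length from below, for Gaussian networks with ReLU or hard tanh activations. The bound is exponential in the depth, while the width and the weight scale enter only through the base.

The difficulty is that the same weights both stretch the curve and decide which neurons are active. The original proof separates these roles by splitting each weight matrix into four blocks, using two rotations. It then needs five lemmas, a comparison between two different projections, an inequality for ratios of Gamma functions, and an estimate of a truncated binomial sum.

Later work has simplified the ReLU case. Price and Tanner (2019) condition on the number of active neurons, apply Jensen's inequality row by row, and remove the dependence by symmetry. Their method also covers sparse and non-Gaussian weights. Hanin, Jeong and Rolnick (2022) obtain sharp estimates from the exact law of the Jacobian applied to a vector, building on Hanin and Nica (2020). They also point out that the constant in the original ReLU bound should be read as $1/2$.

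Two issues remain. First, these arguments use a symmetry between active and inactive neurons that hard tanh lacks, and for hard tanh we know of no proof besides the original. Second, that proof discards the event that exactly one neuron is active. This event carries most of the growth when the weights are very large.

**Our contributions: A Short Proof for Both Activations.** We prove both halves of the theorem from elementary inequalities.

1. *ReLU:* one sign flip and the triangle inequality give the bound with the constant $1/2$. There is no conditioning on the active set.
2. *Hard tanh:* a second and a fourth moment, each estimated in one line, replace the block decomposition, the comparison of projections, the Gamma functions and the binomial sum.
3. *Uniformity:* the same computation holds for every ratio of weight scale to width.

Several ingredients come from earlier work. From Raghu et al. we keep the idea of following the perpendicular component of the velocity, its independence from the active set, the removal of a shift by symmetry, and the estimate of the probability that a neuron is active. Sign symmetry is the basis of the ReLU papers above. Bounding a first moment through the second and fourth is classical (Littlewood, 1930; Berger, 1997), as is our bound on the mean norm of a Gaussian vector. The new steps are Observation 1 below and the use of the moment method on the active set and the Gaussian increment together.

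## 2 Trajectory Length

Consider a fully connected network with inputs in $\mathbb R^m$ and hidden layers of width $k$:
$$z^{(0)}=x,\qquad h^{(d)}=W^{(d)}z^{(d)}+b^{(d)},\qquad z^{(d+1)}=\phi(h^{(d)}).$$
The weights are $\mathcal N(0,\sigma_w^2/k)$ and the biases are $\mathcal N(0,\sigma_b^2)$, all independent, with $\sigma_w>0$ and $\sigma_b\ge0$. The activation $\phi$ acts coordinatewise and is either the ReLU $\max(s,0)$ or the hard tanh $\max(-1,\min(s,1))$. Write
$$\sigma=\sqrt{\sigma_w^2+\sigma_b^2},$$
and let $P_z$ be the orthogonal projection onto $z^\perp$, with $P_0=I$.

**Definition:** A *trajectory* is an absolutely continuous curve $x:[0,1]\to\mathbb R^m$. Its *length* is $l(x)=\int_0^1\|\dot x(t)\|\,dt$, and $z^{(d)}(t)$ denotes its image in layer $d$.

**Definition:** A trajectory of positive length is *non-radial* if the number
$$c(x)=\frac1{l(x)}\int_0^1\frac{\|P_{x(t)}\dot x(t)\|}{\max\big(1,\|x(t)\|/\sqrt k\big)}\,dt\ \in[0,1]$$
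is positive.

Raghu et al. assume that $x(t+\delta)$ always has a nonzero component perpendicular to $x(t)$. Such a trajectory is non-radial, because $c(x)=0$ would make $x/\|x\|$ constant on each interval where $x\neq0$. The number $c(x)$ does not decrease with $k$. It equals $1$ for a circular arc centered at the origin with radius at most $\sqrt k$.

**Theorem 1.** *Growth of Trajectory Length* (Raghu et al., 2017). *Let $d\ge1$.*

*(a) For ReLUs and every trajectory,*
$$\mathbb E\big[l(z^{(d)})\big]\ \ge\ \left(\frac12\cdot\frac{\sigma_w\sqrt k}{\sqrt{k+1}}\right)^{d}l(x).$$

*(b) For hard tanh with $\sigma\ge1$ and $k\ge2$, and every non-radial trajectory,*
$$\mathbb E\big[l(z^{(d)})\big]\ \ge\ c(x)\left(\frac18\cdot\frac{\sigma_w\sqrt k}{\sqrt{\sigma_w^2+\sigma_b^2+k\sqrt{\sigma_w^2+\sigma_b^2}}}\right)^{d}l(x).$$
*For $k=1$ the same holds with $1/8$ replaced by another absolute constant, and $c(x)$ by another positive number depending only on $x$.*

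The original statement leaves its constants inside an $O(\cdot)$. The condition $\sigma\ge1$ and a factor depending on the trajectory appear in its proof, in equations (b) and (c). Section 3.1 shows that neither can be dropped. Since $c(x)\ge c(x)^d$, the factor may be moved into the base to recover the original form.

The proof is in the Appendix. In outline, we fix a position $z$ and a velocity $v$ and pass them through one layer. They become $y=\phi(Wz+b)$ and $DWv$, where the diagonal matrix $D$ selects the active neurons. For ReLUs, $DWv$ and $(I-D)Wv$ have the same expected norm and sum to $Wv$. For hard tanh, the part of $v$ perpendicular to $z$ produces a Gaussian vector independent of $D$ and $y$. Since $y$ is smallest on the active coordinates, projecting away from $y$ removes at most a $1/k$ fraction of the mean square of the active part of this vector.

## 3 Insights from the Proof

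### 3.1 The Role of the Hypotheses

For either activation, $\mathbb E\|DWv\|\le\mathbb E\|Wv\|\le\sigma_w\|v\|$, and hence $\mathbb E[l(z^{(d)})]\le\sigma_w^d\,l(x)$. So the base in (a) is correct up to an absolute constant.

This also shows why (b) needs a lower bound on $\sigma$. When $\sigma_b=0$ and $\sigma_w\to0$, its base has order $\sqrt{\sigma_w}$, which exceeds every fixed multiple of $\sigma_w$. For $\sigma<1$ and $k\geq2$, our proof still applies with $\sigma$ replaced by $1$.

Some dependence on the trajectory is needed as well. Let $\sigma_b=0$ and $\|z\|\ge\sqrt k$. A hard tanh neuron is then active with probability at most $1/\sigma_w$. The entries of $DWz$ are smaller than $1$ in absolute value, so $\mathbb E\|DWz\|\le\sqrt{k/\sigma_w}$ and
$$\mathbb E\|DWv\|\le\sigma_w^{-1/2}\|v\|+\sigma_w\|P_zv\|.$$
For large $\sigma_w$, the first layer can thus shrink a nearly radial segment as much as we like, while the base in (b) tends to $\sqrt k/8$.

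### 3.2 Large Weights and a Single Active Neuron

Let $p$ be the probability that a neuron is active. The recurrence of Raghu et al., equation (a) in their proof, has growth factor
$$\frac{\sigma_w\sqrt k\,p}{\sqrt2}\left(\frac1{\sqrt{1+(k-1)p}}-(1-p)^{k-1}\right).$$
Fix $k$ and let $\sigma_w\to\infty$, with $p$ of order $1/\sigma_w$. This factor tends to $0$, although the stated base has order $\sqrt k$.

The loss occurs because the projection is charged a whole dimension, so that $N$ active neurons count as $N-1$. Observation 1 counts them as $N-N/k$, which is still useful when $N=1$.

## 4 Discussion

Each half of the theorem comes from one property of the activation. For ReLUs it is the identity $\phi'(s)+\phi'(-s)=1$. For hard tanh it is that the neurons with nonzero slope have the smallest outputs. Smooth saturating activations such as tanh also have their largest slope where their output is smallest, so they are natural candidates for the same method. We have not optimized the constant $1/8$.

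## References

B. Berger. The fourth moment method. *SIAM Journal on Computing*, 26(4), 1997.

B. Hanin, R. Jeong and D. Rolnick. Deep ReLU networks preserve expected length. *ICLR*, 2022. arXiv:2102.10492.

B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 376, 2020.

J. E. Littlewood. On bounded bilinear forms in an infinite number of variables. *Quarterly Journal of Mathematics*, 1, 1930.

I. Price and J. Tanner. Trajectory growth lower bounds for random sparse deep ReLU networks. arXiv:1911.10651, 2019.

M. Raghu, B. Poole, J. Kleinberg, S. Ganguli and J. Sohl-Dickstein. On the expressive power of deep neural networks. *ICML*, 2017. arXiv:1606.05336.

# Appendix

## A Proofs and additional results from Section 2

### A.1 Notation and Preliminary Results

*Velocities.* Set $\phi'(0)=1/2$ for the ReLU and $\phi'(\pm1)=0$ for hard tanh. Define
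$$v^{(0)}=\dot x,\qquad v^{(d+1)}=D^{(d)}W^{(d)}v^{(d)},\qquad D^{(d)}=\operatorname{diag}\phi'(h^{(d)}).$$
For every choice of weights, $v^{(d)}=\dot z^{(d)}$ for almost every $t$. Indeed, where $\dot h_i$ exists, the chain rule can fail only if $h_i$ is at a corner of $\phi$ and $\dot h_i\ne0$. Such times are isolated from each other, hence countable. By Tonelli's theorem,
$$\mathbb E\big[l(z^{(d)})\big]=\int_0^1\mathbb E\|v^{(d)}(t)\|\,dt.\tag{1}$$

*One layer.* For fixed $t$, the pair $(z^{(d)},v^{(d)})$ is independent of $(W^{(d)},b^{(d)})$. We condition on this pair and drop the superscripts. Thus $z$ and $v$ are fixed vectors, and
$$h=Wz+b,\qquad y=\phi(h),\qquad D=\operatorname{diag}\phi'(h).$$

**Observation 1.** *Active Neurons Are the Smallest.* For hard tanh, let $N=\operatorname{tr}D$ be the number of active neurons. Then $\operatorname{tr}(DP_yD)\ge N-N/k$.

*Proof.* If $y=0$ the trace is $N$. Otherwise it is $N-\|Dy\|^2/\|y\|^2$. The $N$ active coordinates have $y_i^2<1$ and the others have $y_i^2=1$. So the active ones carry at most a fraction $N/k$ of $\|y\|^2$. ∎

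### A.2 Proof of Theorem

**ReLU.** Replacing $(W,b)$ by $(-W,-b)$ preserves their law and turns $D$ into $I-D$. Hence
$$2\,\mathbb E\|DWv\|=\mathbb E\big[\|DWv\|+\|(I-D)Wv\|\big]\ge\mathbb E\|Wv\|=\frac{\sigma_w\|v\|}{\sqrt k}\,\mathbb E\|g\|,$$
where $g\sim\mathcal N(0,I_k)$. The density of $\|g\|$ is proportional to $r^{k-1}e^{-r^2/2}$, so integration by parts gives $\mathbb E\|g\|^3=(k+1)\mathbb E\|g\|$. By Cauchy–Schwarz,
$$k^2=(\mathbb E\|g\|^2)^2\le\mathbb E\|g\|\;\mathbb E\|g\|^3=(k+1)(\mathbb E\|g\|)^2.$$
Each layer therefore multiplies the expected speed by at least $\sigma_w\sqrt k/(2\sqrt{k+1})$. Iterating and using (1) proves (a).

**Hard tanh, $k\ge2$.** Let $R=\max(1,\|z\|/\sqrt k)$. We show that
$$\mathbb E\|P_yDWv\|\ \ge\ \frac{\rho}{R}\,\|P_zv\|,\qquad\text{where }\ \rho=\frac{\sigma_w\sqrt k}{8\sqrt{\sigma^2+k\sigma}}.\tag{2}$$

Write $v=u+\alpha z$ with $u=P_zv$. We may assume $u\ne0$. Then $Wu=(\sigma_w\|u\|/\sqrt k)\,g$ with $g\sim\mathcal N(0,I_k)$. Since $u\perp z$, the vector $g$ is uncorrelated with $(Wz,b)$. They are jointly Gaussian, so $g$ is independent of $(Wz,b)$, which determines $D$ and $y$.

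Replacing $g$ by $-g$ thus preserves the joint law, negates $A=P_yDWu$, and fixes $B=\alpha P_yDWz$. As $2\|A\|\le\|B+A\|+\|B-A\|$, we get
$$\mathbb E\|P_yDWv\|\ge\mathbb E\|A\|=\frac{\sigma_w\|u\|}{\sqrt k}\,\mathbb EY,\qquad\text{where }\ Y=\|P_yDg\|.\tag{3}$$

The $h_i$ are i.i.d. centered Gaussians with variance at most $R^2\sigma^2$. So the $D_{ii}$ are independent Bernoulli variables with mean
$$p\ \ge\ \mathbb P\Big(|g_1|<\frac1{R\sigma}\Big)\ \ge\ \frac{\mathbb P(|g_1|<1)}{R\sigma}\ \ge\ \frac2{3R\sigma}.$$
The middle step uses $R\sigma\ge1$ and the fact that $|g_1|$ has a decreasing density. By Observation 1 and the bound $Y\le\|Dg\|$,
$$\mathbb EY^2=\mathbb E\operatorname{tr}(DP_yD)\ge\frac{kp}2,\qquad
\mathbb EY^4\le\mathbb E\Big(\sum_iD_{ii}g_i^2\Big)^2\le3kp+k^2p^2.$$
Hölder's inequality $(\mathbb EY^2)^3\le(\mathbb EY)^2\,\mathbb EY^4$ now gives
$$(\mathbb EY)^2\ \ge\ \frac{k^2}{24/p^2+8k/p}\ \ge\ \frac{k^2}{54R^2\sigma^2+12kR\sigma}\ \ge\ \frac{k^2}{64R^2(\sigma^2+k\sigma)}.$$
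Together with (3), this is (2).

Every hidden layer takes values in $[-1,1]^k$, so $R=1$ except possibly at the input. Iterating (2) yields
$$\mathbb E\|v^{(d)}\|\ \ge\ \mathbb E\|P_{z^{(d)}}v^{(d)}\|\ \ge\ \rho^d\,\frac{\|P_x\dot x\|}{\max(1,\|x\|/\sqrt k)},$$
and (1) proves (b). ∎

### A.3 Result for width one

When $k=1$, a hidden layer has no perpendicular direction, and the original recurrence gives zero. For completeness, we check this degenerate case of (b) using the intermediate value theorem.

There is an absolute constant $\gamma>0$ such that, for every $|s|<1$, the event $E_s=\{|s-b|\le3\sigma_w\}$ has probability at least $\gamma\sigma_w/\sigma$. Indeed, $\sigma\ge1$ leaves two cases:

- If $\sigma_w\ge\sigma_b$, then $3\sigma_w\ge1+\sigma_b$, so $E_s$ contains $\{|b|\le\sigma_b\}$.
- If $\sigma_w<\sigma_b$, then $E_s$ asks $b$ to lie in an interval of length $6\sigma_w$ inside $[-5\sigma_b,5\sigma_b]$. There its density is at least a constant times $1/\sigma$.

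Let $q_d=\inf_{|s|<1}\mathbb P(z^{(d)}\text{ takes the value }s)$. A non-radial trajectory contains two linearly independent points $a,a'$. The event $\{W^{(0)}a>3\sigma_w,\ W^{(0)}a'<-3\sigma_w\}$ has a probability $\kappa>0$ depending only on these points. If $E_s$ also holds, then $h^{(0)}$ crosses $s$. Hence $q_1\ge\kappa\gamma\sigma_w/\sigma$.

In a later layer with scalar weight $w$, the independent events $E_s$ and $\{|w|>3\sigma_w\}$ place the preimage $(s-b)/w$ in $(-1,1)$. By independence from the earlier layers,
$$q_{d+1}\ge\mathbb P(|g_1|>3)\,\gamma\,\frac{\sigma_w}{\sigma}\,q_d.$$
A curve in $\mathbb R$ is at least as long as its range, so $\mathbb E[l(z^{(d)})]\ge2q_d$. Since $\sigma_w/\sigma\ge\sigma_w/\sqrt{\sigma^2+\sigma}$, the claim follows. ∎
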